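# Compression Limits for Robust Classifiers through Polytope Approximation of the Threat Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression proofs of adversarial generalization replace a robust classifier by one with a short description. Under $\ell_\infty$ attacks on $\ell_\infty$ bounded inputs in $\mathbb R^n$, sparsification does this for linear classifiers with $O(\log n)$ bits. We ask which other norms allow compression when the compressed classifier may be an arbitrary function. For unconditional norms, we show that sparsification is optimal up to a logarithmic factor. For general norms, the answer changes when the adversarial margin $\gamma$ crosses the attack radius $\varepsilon$. If $\gamma<\varepsilon$, compression to $b$ bits forces the unit ball to lie within a factor $O(b^\theta)$ of a polytope with $2^{O(b\log b)}$ facets, where $\theta=\log_2(1+\gamma/\varepsilon)$. This exponent is optimal. If $\gamma>\varepsilon$, then $O(\log n)$ bits can suffice for a ball that is polynomially far from every polytope with $2^{\sqrt n}$ facets. For all $\varepsilon$ and $\gamma$, there are norms under which a robust linear classifier can be compressed to $O(\log n)$ bits, yet needs $\Omega(n)$ bits if it must remain linear.

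## 1 Introduction

A classifier that resists perturbations of its training points need not resist perturbations of new ones. One way to control this gap is the compression method of Arora et al. [1], which moves to a nearby classifier in a small finite set and applies a union bound. Balda, Behboodi, Koep and Mathar [2] adapted the method to $\ell_\infty$ attacks. They observed that a robust compression of a weight vector must preserve its inner products with the data and also its dual norm. Random projections did not seem able to do both, so they used sparsity instead.

This raises a question about the threat model itself. Is sparsity merely convenient, or is it the reason robust compression is possible? Sample complexity gives no hint. In the Euclidean norm, for instance, robust linear classifiers generalize at a dimension-free rate, but they cannot be compressed.

We study this question for every norm and every method of decoding. Sparsification extends to any ball that is close to a polytope with few facets, since one can sample facet normals in place of coordinates. Our main result is a converse, with an optimal exponent in the approximation factor.

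### 1.1 Related Work

- Balda et al. [2] compress robust linear classifiers and effectively sparse networks under $\ell_\infty$ attacks. The underlying sampling idea goes back to Maurey [16] and to the margin analysis of voting [17]. Barsbey et al. [3] study how compressible weights affect robustness.
- Ghazi et al. [10] prove that private and robust learning of Euclidean halfspaces needs a sample size linear in the dimension. Pure privacy is tied to small random hypothesis sets [5], so this is the closest earlier lower bound.
- Concentration of measure is a known source of adversarial examples [13]. Bubeck and Sellke [8] combine it with a union bound to show that smooth interpolation needs many parameters. Garg et al. [9] bound the size of robust models on tasks built from error-correcting codes.
- Barvinok [4] studies approximation by polytopes of bounded complexity. Bourgain's discretization theorem [6] turns nonlinear embeddings of a normed space into linear ones, but it needs an accuracy that vanishes very rapidly with $n$. Here the accuracy is a constant.

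To our knowledge, robust compression has not been studied for general norms.

### 1.2 Our Contributions

- For unconditional norms, a sparsity parameter of the norm determines the compression length up to a logarithmic factor (Theorem 2).
- For every norm and $\gamma<\varepsilon$, any compression scheme yields a polytope approximation of the ball, and hence a linear scheme at a smaller radius (Theorem 3).
- The exponent in that result is optimal, and the result fails for $\gamma>\varepsilon$ (Theorem 4). The same construction gives the largest possible gap between linear and nonlinear compression.

### 1.3 Notation

Let $X=(\mathbb R^n,\|\cdot\|)$ with $n\ge2$. Its unit ball, unit sphere and dual ball are $\mathcal B$, $\mathbb S$ and $\mathcal B^*$. We write $x^\circ=x/\|x\|$, and $x_S$ for $x$ with the coordinates outside $S$ set to zero. For a matrix, $\|x\|_{1,\infty}$ is the largest $\ell_1$-norm of a column.

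We fix $\varepsilon,\gamma>0$ with $\varepsilon+\gamma\le1$, and set
$$\tau=\frac{\varepsilon}{\varepsilon+\gamma},\qquad \theta=\log_2\frac1\tau .$$
Positive constants $c,C$ may depend on $\varepsilon$, $\gamma$ and on other parameters where stated. They never depend on $n$ or on the norm.

## 2 Problem Setup

Inputs lie in $\mathcal B$ and labels in $\{\pm1\}$. For a Borel score function $g:\mathbb R^n\to\mathbb R$, the adversarial margin and risk at radius $\rho$ are
$$\ell_\rho(g;x,y)=\inf_{\|\eta\|\le\rho}y\,g(x+\eta),\qquad L_0^\rho(g)=\mathbb P_{(x,y)\sim\mathcal D}[\ell_\rho(g;x,y)\le0].$$
We call $\mathcal D$ *separable* if some $w$ with $\|w\|_*=1$ has adversarial margin at least $\gamma$ at radius $\varepsilon$. Equivalently, $y\langle w,x\rangle\ge\varepsilon+\gamma$ almost surely.

**Definition 1 (Codebook).** A codebook of integer length $b\ge1$ for radius $\rho\in(0,\varepsilon]$ is a set $\mathcal G$ of at most $2^b$ score functions, determined by a finite random helper string, with the following property. For every separable $\mathcal D$, with probability at least $1/2$ some $g\in\mathcal G$ has $L_0^\rho(g)\le1/4$.

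We write $B(X)$ for the least length at $\rho=\varepsilon$. We write $B_{\rm lin}(X,\rho)$ for the least length when all members must be linear.

The helper string covers random projections as in [1]. Our lower bounds allow it, and our upper bounds do not use it.

**Definition 2 (Facet number).** $N_X(\alpha)$ is the least number of functionals $w_i\in\mathcal B^*$ such that $\max_i|\langle w_i,x\rangle|\ge\alpha\|x\|$ for all $x$. It is infinite if no such family exists.

Thus $N_X(\alpha)$ counts the pairs of facets needed for a symmetric polytope between $\mathcal B$ and $\alpha^{-1}\mathcal B$. All our upper bounds use the following form of Maurey's argument.

**Lemma 1.** Let $\mathcal H$ be a finite set of $\Lambda$-Lipschitz functions vanishing at $0$. Suppose every $w\in\mathcal B^*$ is within $\kappa$ of a convex combination of $\mathcal H$, uniformly on $\mathcal B$. If
$$\Delta=\varepsilon+\gamma-\Lambda\rho-4\kappa>0,$$
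then the averages of $k=\lceil16\Lambda^2/\Delta^2\rceil$ members of $\mathcal H$ form a codebook for radius $\rho$.

Standard arguments now identify linear codebooks with polytopes, and give the possible range of $B(X)$. Proofs are in Appendix A.

**Theorem 1.** Let $\alpha=\rho/(\varepsilon+\gamma)$ and $0<\delta<\alpha$. Then
$$N_X(\alpha-\delta)\le1+4^{B_{\rm lin}(X,\rho)}\,n\log(3/\delta),\qquad B_{\rm lin}(X,\rho)\le C\delta^{-2}\log N_X(\alpha+\delta).$$
Moreover, $c\log n\le B(X)\le B_{\rm lin}(X,\varepsilon)\le Cn$.

## 3 Main Results

We first treat norms with a preferred coordinate system, then general norms, and finally networks.

### 3.1 Unconditional Norms

Call $A\subseteq\mathbb S$ *coherent* if $\|x+x'\|\ge2\tau$ for all $x,x'\in A$. The next lemma is the only property of nonlinear codebooks that we use.

**Lemma 2.** If $B(X)\le b$, then every probability measure on $\mathbb S$ gives mass at least $4^{-b}$ to some closed coherent set.

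Gaussian concentration places nearly opposite points in every large set, which works against coherence.

**Lemma 3.** Let $B(X)\le b$. Let $U:\mathbb R^m\to X$ be continuous, and nonzero on a Borel set $E$ of standard Gaussian measure at least $1/4$. Then there are $\xi,\xi'\in E$ with $\|\xi+\xi'\|_2\le5\sqrt b$ and
$$\|U(\xi)^\circ+U(\xi')^\circ\|\ge2\tau,\qquad \|U(\xi)+U(\xi')\|\ge\tau\|U(\xi)\|.$$

A norm is *unconditional* if it is invariant under sign changes of coordinates. It is then monotone in their absolute values.

**Definition 3 (Sparsity number).** $s_X(\alpha)$ is the least $s$ such that every $x$ has a set $S$ with $|S|\le s$ and $\|x_S\|\ge\alpha\|x\|$.

**Theorem 2.** Let $X$ be unconditional, $0<\delta<\min\{\tau,1-\tau\}$ and $s=s_X(\tau+\delta)$. Then
$$\frac{\delta^4}{800}\,s_X(\tau-\delta)\le B(X)\le B_{\rm lin}(X,\varepsilon)\le C_\delta\, s\log\frac{en}{s}.$$
The upper bound is achieved by linear classifiers with at most $C_\delta s$ nonzero weights.

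Three examples illustrate the range.

- For $\ell_\infty$, the sparsity number is $1$ and $B(X)=\Theta(\log n)$.
- For the sum of the $k$ largest absolute coordinates, $s_X(\alpha)=\lceil\alpha k\rceil$.
- For $\ell_p$ with fixed $p<\infty$, $s_X(\alpha)=\lceil\alpha^pn\rceil$ and $B(X)=\Theta(n)$. No random projection helps, however it is decoded.

### 3.2 General Norms

A general norm has no preferred coordinates. Our main theorem shows that a codebook produces a redundant system of them.

**Theorem 3.** Let $\gamma<\varepsilon$. For every norm with $B(X)\le b$,
$$\log N_X\big(c\,b^{-\theta}\big)\le C\,b\log(2b).$$

Combining this with Theorem 1 gives a linear codebook.

**Corollary 1.** Under the same assumptions, $B_{\rm lin}(X,c\,b^{-\theta})\le C\,b^{1+2\theta}\log(2b)$.

The proof of Theorem 3 alternates two operations on sums of unit vectors. Coherence lets us double the number of terms while multiplying the norm by $2\tau>1$. The next lemma lets us discard most of the terms while losing only a fixed factor.

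**Lemma 4.** Let $B(X)\le b$, let $K$ divide $t$, and let $t\ge25K^3b$. Suppose $\|\sum_{j\le t}\sigma_jx_j\|\ge r>0$ for all signs $\sigma_j$. Then some signed sum of exactly $t/K$ of the $x_j$ has norm at least $\tau r/6$.

If the ball has no small polytope approximation, both operations can be repeated until the triangle inequality fails. The argument borrows two classical ideas: the blocking technique of James [12], and the unconditionality of spreading models of weakly null sequences, from the theory of Brunel and Sucheston [7].

Both the exponent $\theta$ and the condition $\gamma<\varepsilon$ arise from the factor $2\tau$. The next theorem shows that neither is an artifact of the proof.

**Theorem 4.** Let $u\ge2$ be an integer.

(a) Fix $0<\vartheta<\min\{\theta,1\}$, on which the constants may depend. For $n\ge Cu^2\log u$ there is a norm with
$$B(X)\le C(u\log u+\log n),\qquad \log N_X\big(Cu^{-\vartheta}\log u\big)\ge cn/u^2 .$$

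(b) Let $\gamma>\varepsilon$. For $n\ge Cu\log u$ there is a norm with
$$B(X)\le C\log n,\qquad \log N_X\big(C/\sqrt u\big)\ge cn/u .$$

Take $u=\lceil\log n\rceil$ and $\vartheta$ close to $\theta$ in (a). Then $b^{-\theta}$ cannot be replaced by $b^{-\theta'}$ with $\theta'<\theta$ in Theorem 3 or Corollary 1, even if the right-hand sides are relaxed to any polynomial in $b$.

Take $u$ to be a small multiple of $\sqrt n$ in (b). Then $O(\log n)$ bits suffice, although every symmetric polytope with $2^{\sqrt n}$ facets misses the ball by a factor $\Omega(n^{1/4})$.

Finally, take $u$ to be a large constant in (a). By Theorem 1, one norm then attains both ends of the possible range.

**Corollary 2.** For all fixed $\varepsilon,\gamma,\rho$ and all large $n$, there is a norm with $B(X)=\Theta(\log n)$ and $B_{\rm lin}(X,\rho)=\Theta(n)$.

These norms combine the mixed $(1,\infty)$-norm with correlations against a random code.

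**Lemma 5.** Let $1\le q\le u$, $M\ge2u$ and $a\ge u\log(2M)$ be integers, and put $L=3+\log(2q)$. There are $z_1,\dots,z_M\in\mathbb R^{q\times a}$, whose columns are signed standard basis vectors, such that the functionals $c_i(x)=\langle z_i,x\rangle/a$ satisfy:

1. $c_i(z_i)=1$, and $|c_i(z_j)|\le3/\sqrt{qu}$ for $i\ne j$.
2. For every $x$, the $u$-th largest of the numbers $|c_i(x)|$ is at most $L\|x\|_{1,\infty}/\sqrt{qu}$.

Each input correlates with few codewords, so a short hash can identify a codeword whenever it matters. This is the idea of list decoding with side information [11]. The additional difficulty is that the adversary knows the hash. We therefore decode by a function whose Lipschitz constant is controlled for every hash.

> **Algorithm 1: HashCompress**
>
> **Require:** a functional $\sum_{i\in J}v_ic_i$, a map $h:[M]\to[H]$ and an accuracy $\delta$.
>
> 1. If $h$ is not injective on $J$, return $0$.
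> 2. Round each $v_i$ toward zero to a multiple $\hat v_i$ of $\delta/u$.
> 3. Store the pairs $(h(i),\hat v_i)$ for $i\in J$.
>
> **Return:** $g=\sum_{i\in J}\hat v_i\,\psi_{h(i)}$, where
> $$\psi_r(x)=\max\Big\{0,\max_{h(j)=r}c_j(x)\Big\}+\min\Big\{0,\min_{h(j)=r}c_j(x)\Big\}.$$

At any input, each bucket uses at most two codewords. This factor of two matches the doubling step in Theorem 3.

We do not settle the boundary case $\gamma=\varepsilon$, or whether the factor $\log(2b)$ in Theorem 3 is needed.

### 3.3 Neural Networks

Consider ReLU networks of depth at most $d$, without biases and with one linear output. Let the first-layer weight vectors lie in $\mathcal B^*$, and let $\|W^j\|_{1,\infty}\le1$ in later layers, as in [2]. Such a network $f$ is $1$-Lipschitz, so $yf(x)\ge\varepsilon+\gamma$ certifies adversarial margin $\gamma$. Define $B_d(X)$ as in Definition 1, using all distributions certified in this way.

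**Corollary 3.** We have $B(X)\le B_d(X)$, so the lower bounds and Theorem 3 apply to $B_d$. The upper bounds $C\delta^{-2}\log N_X(\tau+\delta)$ and $C_\delta s\log(en/s)$, and those of Theorem 4, also hold for $B_d$, with constants depending additionally on $d$ and $\delta$.

At fixed depth, these bounds require no restriction on the width or on the sparsity of the original weights.

## A Deferred Proofs

We use three standard facts.

- **Nets** [15]. For $0<\delta\le1$, a subset of the unit ball of a $k$-dimensional normed space contains a $\delta$-net of size at most $(3/\delta)^k$.
- **Gaussian concentration** [14]. If Borel sets $A,A'$ are at Euclidean distance $r$, the product of their standard Gaussian measures is at most $e^{-r^2/4}$.
- **Dvoretzky's theorem** [15]. For some $k\ge c\log n$ there is a linear map $T:\mathbb R^k\to X$ with $\|\xi\|_2\le\|T\xi\|\le2\|\xi\|_2$.

**Proof of Lemma 1.** Let $w$ separate $\mathcal D$. Let $g$ be the average of $k$ independent samples from the convex combination that approximates $w$. For $x\in\mathcal B$,
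$$\mathbb E|g(x)-\langle w,x\rangle|\le\kappa+\Lambda/\sqrt k\le(\varepsilon+\gamma-\Lambda\rho)/4 .$$
By Markov's inequality, for almost every $(x,y)$ we have $yg(x)>\Lambda\rho$ with probability at least $3/4$. This implies $\ell_\rho(g;x,y)>0$. Hence $\mathbb E L_0^\rho(g)\le1/4$, and some realization of $g$ works. ∎

**Proof of Lemma 2.** For $x\in\mathbb S$, let $\mathcal D_x$ be uniform on the two examples $((\varepsilon+\gamma)x,1)$ and $(-(\varepsilon+\gamma)x,-1)$. A norming functional of $x$ separates it. Say that $g$ *serves* $x$ if its risk on $\mathcal D_x$ is at most $1/4$, and therefore zero.

If $g$ serves $x$ and $x'$, the $\varepsilon$-balls around $(\varepsilon+\gamma)x$ and $-(\varepsilon+\gamma)x'$ are disjoint. So $\|x+x'\|>2\tau$, and the closure $A_g$ of the set served by $g$ is coherent. For any probability measure $\mu$, averaging over the helper string gives $\mathbb E\,\mu(\bigcup_{g\in\mathcal G}A_g)\ge1/2$. Some $A_g$ therefore has mass at least $2^{-b-1}\ge4^{-b}$. ∎

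**Proof of Lemma 3.** Apply Lemma 2 to the law of $U(\xi)^\circ$ given $\xi\in E$. This gives $E'\subseteq E$ of Gaussian measure at least $16^{-b}$ whose normalized image is coherent. By concentration,
$$\operatorname{dist}(E',-E')^2\le8b\log16<25b.$$
This provides $\xi,\xi'$ and the first inequality. The second follows from
$$\|y^\circ+y'^\circ\|\le\frac{\|y+y'\|+\big|\|y\|-\|y'\|\big|}{\|y\|}\le\frac{2\|y+y'\|}{\|y\|}.\qquad∎$$

**Lemma 6.** Suppose that for every finitely supported probability measure $\mu$ on $\mathbb S$, some $w\in\mathcal B^*$ has $\mu\{|\langle w,x\rangle|\ge\alpha\}\ge\omega>0$. Then, for $0<\delta<\alpha$,
$$N_X(\alpha-\delta)\le1+\omega^{-1}n\log(3/\delta).$$

**Proof.** Take a $\delta$-net of $\mathbb S$. Repeatedly apply the hypothesis to the uniform measure on the remaining points, and delete those with $|\langle w,x\rangle|\ge\alpha$. After $N$ steps at most $(3/\delta)^ne^{-\omega N}$ points remain. When none remain, the chosen functionals satisfy Definition 2 at level $\alpha-\delta$. ∎

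**Proof of Theorem 1.** A linear classifier of unit dual norm serves $x$ at radius $\rho$ only if $\langle w,x\rangle\ge\alpha$. The averaging argument of Lemma 2 thus verifies the hypothesis of Lemma 6 with $\omega=4^{-B_{\rm lin}(X,\rho)}$. This proves the first inequality.

Let $w_1,\dots,w_N$ attain $N_X(\alpha+\delta)$. By separation, $(\alpha+\delta)\mathcal B^*\subseteq\operatorname{conv}\{\pm w_i\}$. Apply Lemma 1 with $\Lambda=1/(\alpha+\delta)$, $\mathcal H=\{\pm\Lambda w_i\}$ and $\kappa=0$. Then $\Delta=(\varepsilon+\gamma)\delta\Lambda$, which gives the second inequality. A sufficiently fine net of $\mathcal B^*$ now gives $B_{\rm lin}(X,\varepsilon)\le Cn$.

Finally, apply Lemma 3 to the Dvoretzky map $T$ and $E=\{\|\xi\|_2\ge\sqrt k/3\}$. This set has measure at least $1/4$ by the Paley–Zygmund inequality. We obtain $\tau\sqrt k/3\le10\sqrt{B(X)}$. ∎

**Proof of Theorem 2.** For each set $S$ of $s$ coordinates, take a $\delta/2$-net of the members of $\mathcal B^*$ supported on $S$. By unconditionality, $x_S$ has a norming functional supported on $S$. Hence
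$$N_X(\tau+\delta/2)\le\binom ns(6/\delta)^s.$$
The construction in Theorem 1 gives the upper bound, using averages of $C_\delta$ vectors that are $s$-sparse.

For the lower bound, put $b=B(X)$ and $r=s_X(\tau-\delta)-1$. We may assume $r\ge1$. There is $x\in\mathbb S$ with $\|x_S\|<\tau-\delta$ whenever $|S|\le r$. Let $\varphi(\xi)$ be $4\xi/\delta$ clipped to $[-1,1]$, and set $U(\xi)=(\varphi(\xi_i)x_i)_i$.

Then $\|U\|\le1$. Unconditionality and Jensen's inequality give $\mathbb E\|U\|\ge\mathbb E|\varphi(\xi_1)|\ge1-\delta/4$. So $E=\{\|U\|\ge1-\delta/2\}$ has measure at least $1/2$.

Take $\xi,\xi'$ from Lemma 3 and put $v_i=\varphi(\xi_i)+\varphi(\xi_i')$. Normalization moves each of the two vectors by at most $\delta/2$, so $\|(v_ix_i)_i\|\ge2\tau-\delta$. Also $\|v\|_\infty\le2$. Since $\varphi$ is odd and $4/\delta$-Lipschitz, $\|v\|_2\le20\sqrt b/\delta$. Separating the $r$ largest entries of $v$ from the rest gives
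$$2\tau-\delta\le2(\tau-\delta)+\frac{20}{\delta}\sqrt{b/r}.$$
Therefore $b\ge\delta^4r/400\ge\delta^4s_X(\tau-\delta)/800$. ∎

**Proof of Lemma 4.** Let $\varphi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. This map is odd and $1$-Lipschitz, and it sends a standard Gaussian to a uniform variable on $[-1,1]$. Put $U(\xi)=\sum_j\varphi(\xi_j)x_j$.

Condition on the signs $\sigma_j$ of the coefficients. Their magnitudes $m_j$ have the same joint law as $1-m_j$, and
$$\sum_j\sigma_jm_jx_j+\sum_j\sigma_j(1-m_j)x_j=\sum_j\sigma_jx_j .$$
Hence $\|U\|\ge r/2$ with probability at least $1/2$. Lemma 3 now gives coefficients $v_j=\varphi(\xi_j)+\varphi(\xi_j')$ with
$$\|v\|_\infty\le2,\qquad\|v\|_2\le5\sqrt b,\qquad\Big\|\sum_jv_jx_j\Big\|\ge\tau r/2 .$$

Let $Q$ be the largest norm of a signed sum of $t/K$ of the $x_j$. Sort the indices by decreasing $|v_j|$ and split them into $K$ equal blocks. By convexity, the first block contributes at most $2Q$. All later coefficients are at most $5\sqrt{bK/t}\le1/K$ in absolute value, so the other blocks together contribute at most $Q$. Thus $3Q\ge\tau r/2$. ∎

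**Proof of Theorem 3.** Here $0<\theta<1$ and $2\tau=2^{1-\theta}$. Let $K$ be the least power of two with $K^{1-\theta}\ge96$. Let $t=2^l$ be the least power of two with $t\ge25K^3b$, and put $\beta=t^{-\theta}/4$.

Say that a finitely supported random tuple $(x_1,\dots,x_m)\in\mathbb S^m$ has *type* $(m,R,\omega)$, where $R>0$, if:

- $\|\sum_jx_j\|\ge R$ almost surely;
- for every $j$ and every $\mathcal B^*$-valued function $w$ of $(x_i)_{i\ne j}$, we have $\mathbb P[|\langle w,x_j\rangle|\ge\beta]\le\omega$.

Conditioning on an event of probability at least $\pi$ replaces $\omega$ by $\omega/\pi$. The second property is preserved by fixed sign changes, by passing to a fixed subtuple, and by concatenating independent copies.

*Doubling.* A tuple of type $(m,R,\omega)$ yields one of type $(2m,2\tau R,4^b\omega)$.

By Lemma 2, we can condition on an event of probability at least $4^{-b}$ on which $(\sum_jx_j)^\circ$ lies in a coherent set. Concatenate two independent copies of the conditioned tuple. Name their sums $y,y'$ so that $\|y\|\le\|y'\|$. Since
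$$y+y'=\|y'\|(y^\circ+y'^\circ)-(\|y'\|-\|y\|)y^\circ$$
and $2\tau>1$, we get
$$\|y+y'\|\ge(2\tau-1)\|y'\|+\|y\|\ge2\tau R .$$

*Thinning.* Suppose $R\ge t^{1-\theta}$ and $t2^t\omega\le1/2$. A tuple of type $(t,R,\omega)$ then yields one of type $(t/K,R/48,2\cdot3^t\omega)$.

For each $I\subseteq[t]$, choose a norming functional $w_I\in\mathcal B^*$ of $\sum_{i\in I}x_i$ that depends only on that sum. By a union bound, with probability at least $1/2$,
$$|\langle w_I,x_j\rangle|<\beta\quad\text{for all }I\text{ and all }j\notin I .$$
Work on this event and fix any signs $\sigma$. One of the two sign classes $I$ satisfies $\|\sum_{i\in I}x_i\|\ge R/2$. Testing against $w_I$ gives
$$\Big\|\sum_j\sigma_jx_j\Big\|\ge R/2-\beta t\ge R/4 .$$
Lemma 4 provides a signed sum of $t/K$ terms with norm at least $\tau R/24\ge R/48$. There are at most $3^t$ signed subsets, so a fixed one works with probability at least $3^{-t}/2$. Condition on this event and keep that signed subtuple.

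*Iteration.* Put $\omega_0=400^{-tl}$, and suppose a tuple of type $(1,1,\omega_0)$ exists. After $l$ doublings we have type $(t,t^{1-\theta},4^{bl}\omega_0)$.

Let a round consist of one thinning followed by $\log_2K$ doublings. A round restores the length $t$ and multiplies $R$ by $K^{1-\theta}/48\ge2$. It multiplies $\omega$ by $2\cdot3^t4^{b\log_2K}\le24^t$. Throughout the first $l$ rounds,
$$\omega\le96^{tl}\omega_0\le4^{-t}\le\frac1{2t2^t},$$
so every thinning is permitted. After these rounds, a sum of $t$ unit vectors has norm at least $t^{2-\theta}>t$. This is impossible.

Thus no tuple of type $(1,1,\omega_0)$ exists, and Lemma 6 applies with $\alpha=\beta$ and $\delta=\beta/2$:
$$N_X(t^{-\theta}/8)\le1+400^{tl}\,n\log(6/\beta).$$
Since $t\le Cb$, and $\log n\le Cb$ by Theorem 1, the result follows. ∎

**Proof of Lemma 5.** Draw all columns independently and uniformly from the signed basis vectors. Put $\lambda=\sqrt{q/u}\le1$. Let $Y$ equal each of $\pm1$ with probability $1/(2q)$, and $0$ otherwise. Then
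$$\mathbb Ee^{\pm\lambda Y}=1+(\cosh\lambda-1)/q\le e^{1/u}.$$

For $i\ne j$, the quantity $a\,c_i(z_j)$ is a sum of $a$ independent copies of $Y$. Hence
$$\mathbb P\big[|c_i(z_j)|>3/\sqrt{qu}\big]\le2e^{-2a/u}\le\frac1{2M^2}.$$
So the first property fails with probability at most $1/4$.

Let $Z$ be a fixed signed sum of $u$ distinct $z_i$. Its columns $Z_1,\dots,Z_a$ are independent, and each entry is a sum of $u$ independent copies of $Y$. Thus $\mathbb Ee^{\lambda\|Z_k\|_\infty}\le2eq$, and
$$\mathbb P\Big[\frac1a\sum_k\|Z_k\|_\infty>L/\lambda\Big]\le(2qe^{1-L})^a=e^{-2a}.$$
There are at most $(2M)^u\le e^a$ such sums. With probability at least $1-e^{-a}>1/2$, Hölder's inequality therefore gives
$$\sum_{i\in J}|c_i(x)|\le(L/\lambda)\|x\|_{1,\infty}\quad\text{for all }x\text{ and all }|J|=u.$$
Dividing by $u$ proves the second property. ∎

**Proof of Theorem 4.** In case (a), put $q=u$ and $1/p=1-\vartheta$. In case (b), put $q=1$, $\vartheta=1$ and $p=\infty$. In both cases $\vartheta<\theta$, and the exponent dual to $p$ is $1/\vartheta$. Since $\varepsilon+\gamma=2^\theta\varepsilon$, we can fix $\delta\in(0,1)$ such that
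$$\Lambda=2^\vartheta(1+\delta)\quad\text{satisfies}\quad\Lambda\varepsilon+28\delta<\varepsilon+\gamma .$$

*The norm.* Apply Lemma 5 with $a=\lfloor n/q\rfloor$ and $M=\lfloor e^{a/u}/2\rfloor$. The assumption on $n$ ensures $M\ge2u$ and $\log(M/u)\ge cn/(qu)$. Define
$$\beta=\frac{Lu^{1/p}}{\delta\sqrt{qu}},\qquad\|x\|=\max\Big\{\beta\|x\|_{1,\infty},\ \max_{|J|=u}\big\|(c_i(x))_{i\in J}\big\|_p\Big\}.$$
If $qa<n$, include the absolute values of the remaining coordinates in the maximum. The dual ball is the convex hull of two kinds of atoms:

- *Simple atoms:* $\beta$ times a signed sum of the entries of one column, or a signed remaining coordinate. There are at most $a2^q+2n$ of these.
- *Code atoms:* $\sum_{i\in J}v_ic_i$ with $|J|\le u$ and $\|v\|_{1/\vartheta}\le1$. They satisfy $\|v\|_1\le u^{1/p}$. In case (b), those with $|J|=1$ suffice.

Let $T(x)$ index the $u$ largest values of $|c_i(x)|$. Lemma 5 gives
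$$|c_i(x)|\le\delta u^{-1/p}\|x\|\qquad(i\notin T(x)).\tag{1}$$
Consequently,
$$\big\|(c_i(x))_{i\in J}\big\|_p\le(1+\delta)\|x\|\qquad(|J|\le2u).\tag{2}$$

*Many facets are needed.* A simple atom is at most $\beta$ in absolute value on every $z_j$. A code atom is at most $|v_j|+3u^{1/p}/\sqrt{qu}\le|v_j|+\beta$, where $v_j=0$ for $j\notin J$. By convexity, every $w\in\mathcal B^*$ satisfies
$$\sum_j\big(|\langle w,z_j\rangle|-\beta\big)_+\le u^{1/p}.$$
So $|\langle w,z_j\rangle|\ge2\beta$ for at most $u^{1/p}/\beta\le u$ indices. Since $\|z_j\|\ge1$, we get $N_X(2\beta)\ge M/u$. This gives both facet bounds.

*The decoder is Lipschitz.* Let $g$ be the output of Algorithm 1 on a code atom, for any $h$. It is continuous and piecewise linear, and $g(0)=0$. At every point, each bucket contributes at most one positive and one negative correlation. These come from different codewords, and the buckets are disjoint.

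Each linear piece of $g$ is therefore a combination of at most $2u$ distinct $c_i$, whose coefficient vector has $\ell_{1/\vartheta}$-norm at most $2^\vartheta$. By Hölder's inequality and (2), $g$ is $\Lambda$-Lipschitz.

*The decoder is accurate.* Put $H=\lceil4u^2/\delta\rceil$. There is a list of $\lceil H^2\log M\rceil$ maps $[M]\to[H]$ in which every pair of indices collides under at most a fraction $2/H$ of the maps. Indeed, for independent uniform maps, Hoeffding's inequality bounds the failure probability for each pair by $M^{-2}$.

Fix a code atom $w$ and a point $x\in\mathcal B$, and draw $h$ uniformly from the list. With probability at least $1-\delta$, it is injective on $J\cup T(x)$. In that case, for each $i\in J$, all other members of the bucket of $i$ lie outside $T(x)$. By (1),
$$|\psi_{h(i)}(x)-c_i(x)|\le\delta u^{-1/p}.$$
Since $\|\hat v\|_1\le u^{1/p}$, these errors total at most $\delta$. Rounding contributes at most another $\delta$. When injectivity fails, the error is at most $\Lambda+1\le5$. Hence
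$$|\mathbb E_h\,g(x)-\langle w,x\rangle|\le7\delta.$$

*Counting.* Let $\mathcal H$ consist of the simple atoms and all these outputs. By convexity, it satisfies Lemma 1 with $\kappa=7\delta$ and $\rho=\varepsilon$. An output is determined by a map from the list, which costs $O(\log n)$ bits, and by the stored pairs, which cost $O(\log u)$ bits each. There are at most $u$ pairs in case (a), and one in case (b). Including the simple atoms, $\log|\mathcal H|$ is at most $C(u\log u+\log n)$ and $C\log n$, respectively. Lemma 1 completes the proof. ∎

**Proof of Corollary 3.** Linear classifiers are the networks of depth one, so $B\le B_d$. Each upper bound came from a family $\mathcal H$ satisfying Lemma 1 with $\rho=\varepsilon$. It suffices to extend that lemma.

We claim that every pre-activation $f$ in layer $j$ has a random $\Lambda$-Lipschitz approximation $\hat f$, vanishing at $0$, with
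$$\mathbb E|\hat f(x)-f(x)|\le\kappa+j\Lambda/\sqrt k\qquad(x\in\mathcal B).$$
The case $j=1$ was shown in the proof of Lemma 1. For $j>1$, the $\ell_1$ constraint lets us write $f=\mathbb E[\sigma\,\mathrm{ReLU}(f_i)]$, with a random unit $i$ of the previous layer and a random $\sigma\in\{0,\pm1\}$. Average $k$ independent copies of $\sigma\,\mathrm{ReLU}(\hat f_i)$. The bias is at most $\kappa+(j-1)\Lambda/\sqrt k$ and the standard deviation is at most $\Lambda/\sqrt k$, which proves the claim.

Take $k=\lceil16d^2\Lambda^2/\Delta^2\rceil$ and apply Markov's inequality as before. The approximation is described by at most $k^d$ members of $\mathcal H$ and at most $dk^d$ values of $\sigma$. Its length is therefore a constant multiple of $\log|\mathcal H|$. ∎
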